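# Optimal sensitivity of near-efficient portfolio selection for every covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the long-only Markowitz problem with the mean return in the objective. Perturbations of the data are measured in the maximum norm, and changes of the portfolio in the $\ell_1$ norm. For every positive semidefinite covariance matrix and every $\varepsilon>0$, we determine, up to absolute constants, the smallest Lipschitz constant of a selection rule that loses at most $\varepsilon$ for all mean vectors. The answer is $\max_N \log N/(\varepsilon+\beta_N)$, where $\beta_N$ measures how closely $N$ portfolios concentrated on disjoint sets of assets can track one another. One family of rules, Lipschitz in the mean and the covariance jointly, attains this order for all covariance matrices. We do not know whether these rules can be evaluated in polynomial time. For calibrations of the covariance matrix that do not depend on the mean, the lower bound holds with $N-1$ in place of $\log N$. Finally, for linear perturbations of any continuous convex objective on a fixed compact convex subset of $\mathbb R^n$, we determine the optimal constant within a factor $O((\log\log n)^2)$.

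**Keywords** Markowitz model · Sensitivity analysis · Lipschitz selection · Covariance matrix calibration · Mutual information

## 1 Introduction

The solution of the Markowitz problem [13] can react strongly to small errors in the mean vector $\rho$ and the covariance matrix $Q$ [4, 16]. Guigues [10] gave a global bound on this effect. The portfolio moves in $\ell_1$ norm by at most a constant times the maximum-norm perturbation of the data, divided by the modulus $\beta(Q)$ of strong convexity of the variance in $\ell_1$. Since this modulus is tiny in practice, he proposed to calibrate $Q$ before optimizing. He also observed that stability must then be weighed against efficiency.

We determine the best possible compromise. Suppose the investor accepts a loss $\varepsilon$ in the objective and may use any map from the data to portfolios. We show that the smallest attainable Lipschitz constant is, up to absolute factors,

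$$
\Lambda(Q,\varepsilon)=\max_{2\le N\le n}\frac{\log N}{\varepsilon+\beta_N(Q)}. \tag{1}
$$

Here $\beta_N(Q)$ is the smallest tracking variance that can be achieved between all pairs among $N$ portfolios concentrated on disjoint sets of assets. The constant $\beta_2(Q)$ is equivalent to $\beta(Q)$. The further constants matter once a loss is tolerated, and they are not determined by the eigenvalues of $Q$. The upper bound comes from a rule that averages good portfolios, with weights chosen by maximizing a mutual information.

The closest earlier result is due to Epasto, Mahdian, Mirrokni and Zampetakis [9]. They found the order $\log n/\varepsilon$ for a linear objective on the simplex, which is the case $Q=0$ of (1). The entropy penalty [15] gives the upper bound $\log n/\varepsilon$ for every $Q$, but this bound ignores $Q$. Sensitivity results for quadratic programs [6, 8] concern the exact solution. The optimal regularizers of [18] are optimal for online learning, which by itself gives no lower bound for arbitrary Lipschitz rules. Compromises between stability and accuracy in statistical estimation are studied in [7]. To our knowledge, the optimal constant for a given covariance matrix, or for a given convex problem, has not been determined before.

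Three ideas are borrowed from elsewhere. Gaussian integration by parts is used as in the analysis of smoothing in [1]. The alternative between almost disjoint vectors and uniform integrability goes back to Kadec and Pełczyński [11], and Lemma 3.2 is in the spirit of Rosenthal's theorem on subspaces of $L^1$ [17]. The problem that defines our rule has the form of a channel capacity problem with input costs [5].

Section 2 introduces the model and the constants $\beta_N$. Section 3 proves (1), constructs a rule that is optimal for all covariance matrices at once, and extends the analysis to general convex problems. Section 4 shows that calibration of the covariance matrix pays $N-1$ where the optimal rule pays $\log N$. Section 5 gives examples. The upper bound for general convex problems is proved in the Appendix.

## 2 Markowitz model, selection rules and separated portfolios

### 2.1 Efficiency and sensitivity of a rule

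Let $n\ge2$, let $\mathbf e$ be the vector of ones, and let $\Delta_n=\{x\in\mathbb R^n: x\ge0,\ \mathbf e^\top x=1\}$ be the set of portfolios. For $\rho\in\mathbb R^n$ and $Q\succeq0$ we consider

$$
P(\rho,Q)\qquad \min_{x\in\Delta_n}\ \tfrac12x^\top Qx-\rho^\top x .
$$

The risk tolerance is absorbed into $\rho$. A risk-free asset corresponds to a zero row and column of $Q$. This covers the problem $P$ of [10], where the norms are taken over the risky assets only, a difference that affects only absolute constants.

We write $\|y\|_Q^2=y^\top Qy$ and $y(S)=\sum_{i\in S}y_i$. The vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute value of an entry. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Logarithms are natural unless a base is shown.

The following notions make sense for any convex problem. Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $R:X\to\mathbb R$ be continuous and convex. The *loss* of $x\in X$ is

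$$
\ell_\rho(x)=R(x)-\rho^\top x-\min_{x'\in X}\big(R(x')-\rho^\top x'\big).
$$

**Definition 2.1** A *rule* is a map $\hat x:\mathbb R^n\to X$. It is *$\varepsilon$-efficient* if $\ell_\rho(\hat x(\rho))\le\varepsilon$ for all $\rho$. Its *sensitivity* is its Lipschitz constant from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. The infimum of the sensitivities of all $\varepsilon$-efficient rules is denoted by $L^*(R,\varepsilon)$, and by $L^*(Q,\varepsilon)$ for problem $P$.

### 2.2 Separated portfolios

With the budget constraint, the modulus of [10] becomes

$$
\beta(Q)=\min\{\|y\|_Q^2:\ \mathbf e^\top y=0,\ \|y\|_1=1\}.
$$

It satisfies $|\beta(Q_2)-\beta(Q_1)|\le\|Q_2-Q_1\|_\infty$.

**Definition 2.2** Portfolios $x^1,\dots,x^N$ are *separated* if there are pairwise disjoint sets of assets $S_1,\dots,S_N$ with $x^a(S_a)\ge2/3$ for all $a$. We set

$$
\beta_N(Q)=\min\Big\{\max_{a,b}\|x^a-x^b\|_Q^2:\ x^1,\dots,x^N\text{ separated}\Big\},
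$$

with $\beta_N(Q)=\infty$ for $N>n$. We let $N_\varepsilon(Q)$ be the largest $N\ge1$ with $\beta_N(Q)\le\varepsilon$.

The sequence $\beta_N(Q)$ is nondecreasing. Separated portfolios satisfy

$$
(x^a-x^b)(S_a)\ge 1/3\qquad(a\ne b). \tag{2}
$$

In particular $\|x^a-x^b\|_1\ge2/3$. Conversely, if $y$ attains $\beta(Q)$, then twice its positive part and twice its negative part are separated portfolios. Hence

$$
\tfrac49\beta(Q)\le\beta_2(Q)\le4\beta(Q). \tag{3}
$$

### 2.3 Two facts on strong convexity

We call a function $F$ *$t$-strongly convex* if, for all $x,x'$ and $0\le s\le1$,

$$
F((1-s)x+sx')\le(1-s)F(x)+sF(x')-\tfrac t2s(1-s)\|x-x'\|_1^2 .
$$

A minimizer $x$ then satisfies $F(x')\ge F(x)+\frac t2\|x'-x\|_1^2$. Adding two such inequalities shows that the minimizer of $F(x)-\rho^\top x$ has sensitivity at most $1/t$. For the entropy $H(p)=-\sum_i p_i\log p_i$, Pinsker's inequality shows that $-H$ is $1$-strongly convex on any probability simplex.

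The first part of the next lemma is essentially Theorem 3.1 of [10].

**Lemma 2.1** *Let $x_j^*$ solve $P(\rho_j,Q_j)$ for $j=1,2$, and let $\beta(Q_1)>0$. Then*

$$
\|x_2^*-x_1^*\|_1\le\frac{\|Q_2-Q_1\|_\infty+\|\rho_2-\rho_1\|_\infty}{\beta(Q_1)} .
$$

*If $\beta(Q)>0$, the solution $x^*(\rho,Q)$ is unique, and its sensitivity in $\rho$ is exactly $1/\beta(Q)$.*

*Proof* Put $h=x_2^*-x_1^*$. Adding the first-order conditions gives

$$
\beta(Q_1)\|h\|_1^2\le h^\top Q_1h\le h^\top\big((Q_1-Q_2)x_2^*+\rho_2-\rho_1\big).
$$

This proves the bound and uniqueness.

Now let $y$ attain $\beta(Q)$ and let $\sigma=\operatorname{sign}y$. Let $h$ maximize $\sigma^\top h-\frac12\|h\|_Q^2$ subject to $\mathbf e^\top h=0$. The maximum equals $\frac12\sigma^\top h$. It is at least $1/(2\beta(Q))$, the value at $y/\beta(Q)$. Thus $\|h\|_1\ge1/\beta(Q)$. For small $s>0$ we have $x^*(Q\mathbf e/n+s\sigma,Q)=\mathbf e/n+sh$, which gives the last claim. □

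## 3 Optimal sensitivity of the Markowitz problem

**Theorem 3.1** *For every $n\ge2$, every $Q\succeq0$ and every $\varepsilon>0$,*

$$
c\,\Lambda(Q,\varepsilon)\le L^*(Q,\varepsilon)\le C\,\Lambda(Q,\varepsilon),
$$

*where $\Lambda$ is given by* (1).

The lower bound is proved in Sect. 3.1, and the upper bound in Sects. 3.2 and 3.3.

### 3.1 A lower bound for arbitrary rules

We work with a general pair $(X,R)$ and write $X_{\rho,\eta}=\{x\in X:\ell_\rho(x)\le\eta\}$.

**Lemma 3.1** *Let $u^1,\dots,u^N\in[-1,1]^n$ have disjoint supports. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and put $\xi=\sum_a g_au^a$. Then, for all $\rho$ and $\eta\ge0$,*

$$
L^*(R,\varepsilon)\ge\frac{w^2}{4(\varepsilon+\eta)},\qquad\text{where } w=\mathbb E\max_{x\in X_{\rho,\eta}}\xi^\top x .
$$

*Proof* We may assume $w>0$. Let $\hat x$ be $\varepsilon$-efficient with sensitivity $L<\infty$. For $s>0$ put $y(g)=\hat x(\rho+s\xi)$. Efficiency gives $s\,\xi^\top y(g)\ge s\,\xi^\top x-\eta-\varepsilon$ for all $x\in X_{\rho,\eta}$. Therefore

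$$
s\,\mathbb E\,\xi^\top y(g)\ge sw-\eta-\varepsilon .
$$

The map $y$ is Lipschitz, so Gaussian integration by parts gives $\mathbb E\,\xi^\top y=\mathbb E\sum_a(u^a)^\top\partial_ay$. Let $\sigma_a$ be independent random signs. Disjointness of the supports gives $\|\sum_a\sigma_au^a\|_\infty\le1$. Hence, wherever $y$ is differentiable,

$$
\sum_a(u^a)^\top\partial_ay=\mathbb E_\sigma\Big(\sum_a\sigma_au^a\Big)^{\!\top}\Big(\sum_b\sigma_b\partial_by\Big)\le sL .
$$

Thus $s^2L\ge sw-\eta-\varepsilon$. Take $s=2(\varepsilon+\eta)/w$. □

**Definition 3.1** Let $\Gamma(R,\varepsilon)$ be the supremum of

$$
\frac{\delta^2\log_2(2N)}{\varepsilon+\eta}
$$

over all $N\ge1$ and $\delta,\eta\ge0$ with the following property. There are a vector $\rho$, points $x^0,\dots,x^N\in X_{\rho,\eta}$ and disjoint sets $S_1,\dots,S_N$ such that $\|(x^a-x^0)_{S_a}\|_1\ge\delta$ for $1\le a\le N$.

**Proposition 3.1** *We have $L^*(R,\varepsilon)\ge c\,\Gamma(R,\varepsilon)$.*

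*Proof* Take a configuration as in Definition 3.1, and apply Lemma 3.1 with $u^a=\operatorname{sign}\big((x^a-x^0)_{S_a}\big)$. Define $v^a\in\mathbb R^N$ by $v^a_b=(u^b)^\top(x^a-x^0)$. Then $v^a_a\ge\delta$. Since $\mathbb E\,\xi^\top x^0=0$,

$$
w\ge\mathbb E\max\{0,g^\top v^1,\dots,g^\top v^N\}.
$$

It suffices to show that $w\ge c\,\delta\sqrt{\log_2(2N)}$.

Suppose first that $\sum_{b\ne a}v^a_b\ge(N-1)\delta/2$ for some $a$. This includes the case $N=1$. Then $\|v^a\|_2\ge\delta\sqrt N/2$, and $w\ge\|v^a\|_2/\sqrt{2\pi}$ is large enough.

Otherwise $N\ge2$. Let $a^*$ be the index of the largest $g_a$, and let $\mu_N=\mathbb E\max_ag_a\ge c\sqrt{\log N}$. By symmetry and $\mathbb E\sum_bg_b=0$,

$$
\mathbb E[g_a\mid a^*=a]=\mu_N,\qquad \mathbb E[g_b\mid a^*=a]=-\frac{\mu_N}{N-1}\quad(b\ne a).
$$

Hence $w\ge\mathbb E\,g^\top v^{a^*}\ge\mu_N\delta/2$. □

*Proof of the lower bound in Theorem 3.1* Let $x^1,\dots,x^N$ attain $\beta_N(Q)$, and take $\rho=Qx^1$. Then $\ell_\rho(x)=\frac12\|x-x^1\|_Q^2$, so all these portfolios have loss at most $\beta_N(Q)/2$. Use $x^1$ as the base point in Definition 3.1. By (2), the other $N-1$ portfolios are admissible with $\delta=1/3$. Since $2(N-1)\ge N$, Proposition 3.1 gives the claim. □

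### 3.2 Information carried by portfolios that track one another

Let $Z$ be a random portfolio with law $\nu$ and mean $m$. Put

$$
I(\nu)=H(m)-\mathbb E H(Z)=\mathbb E\sum_iZ_i\log\frac{Z_i}{m_i}.
$$

This is the mutual information between $Z$ and an asset drawn according to the weights $Z$. It is nonnegative and concave in $\nu$.

A large value of $I(\nu)$ may come from a very small fraction of each portfolio, so it does not directly produce separated portfolios. The proof below isolates this fraction. We average many samples, remove the part that the averages have in common, and rescale. Averaging lowers the tracking variance enough to pay for the rescaling.

**Lemma 3.2** *Let $N\ge2$ and $\beta_N(Q)>\varepsilon>0$. If $\mathbb E\|Z-m\|_Q^2\le2\varepsilon$, then $I(\nu)<300\log N$.*

*Proof* Coordinates with $m_i=0$ vanish almost surely and can be ignored. For $\lambda\ge1$ let

$$
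\varphi(\lambda)=\mathbb E\sum_iZ_i\mathbf 1\{Z_i>\lambda m_i\}.
$$

This function is nonincreasing and at most $1$, and $I(\nu)\le\int_0^\infty\varphi(e^h)\,dh$. We claim that, for $\lambda\ge1$ and $0<\delta\le1$,

$$
\varphi(\lambda)\le\delta\quad\Longrightarrow\quad\varphi(\lambda')\le0.9\,\delta,\qquad\text{where }\lambda'=256000\,N^4\lambda/\delta^3. \tag{4}
$$

Suppose instead that $\varphi(\lambda)\le\delta$ and $\varphi(\lambda')>0.9\,\delta$. Put

$$
U_i=Z_i\mathbf 1\{Z_i\le\lambda m_i\},\qquad W_i=Z_i\mathbf 1\{Z_i>\lambda'm_i\},
$$

so that $U+W\le Z$. Draw $N$ independent groups, each of $M=\lceil6400\,\lambda N^2/\delta^2\rceil$ independent copies of $Z$. Let $\bar Z^a,\bar U^a,\bar W^a$ be the averages over group $a$. Let $T_a$ be the support of $\bar W^a$, and let $T_{-a}=\bigcup_{b\ne a}T_b$.

We have four estimates:

$$
\mathbb E\|\bar U^a-\mathbb EU\|_1\le\sqrt{\lambda/M},\qquad
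\mathbb E\,|\mathbf e^\top\bar W^a-\varphi(\lambda')|\le1/\sqrt M,
$$

$$
\mathbb E\|\bar Z^a-m\|_Q\le\sqrt{2\varepsilon/M},\qquad
\mathbb E\,\bar W^a(T_{-a})\le NM/\lambda' .
$$

The first three are variance bounds, and the first uses $\mathbb EU_i^2\le\lambda m_i^2$. The fourth uses independence of the groups and Markov's inequality, which gives $\mathbb P(i\in T_b)\le M/\lambda'$.

Consequently the sum

$$
\sum_{a=1}^N\Big(\|\bar U^a-\mathbb EU\|_1+|\mathbf e^\top\bar W^a-\varphi(\lambda')|+\frac{\|\bar Z^a-m\|_Q}{\sqrt\varepsilon}+\bar W^a(T_{-a})\Big)
$$

has expectation at most $4N\sqrt{\lambda/M}+N^2M/\lambda'\le\delta/10$. Fix a realization in which it is at most $\delta/10$.

Let $\underline U$ be the coordinatewise minimum of $\bar U^1,\dots,\bar U^N$, and put $r^a=\bar Z^a-\underline U$. Then $r^a\ge\bar W^a\ge0$. All the $r^a$ have the same total mass

$$
\mu=1-\mathbf e^\top\underline U\le\varphi(\lambda)+\sum_a\|\bar U^a-\mathbb EU\|_1\le1.1\,\delta .
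$$

The sets $S_a=T_a\setminus T_{-a}$ are disjoint, and

$$
\mu\ge r^a(S_a)\ge\mathbf e^\top\bar W^a-\bar W^a(T_{-a})>0.8\,\delta .
$$

Since $0.8/1.1>2/3$, the vectors $x^a=r^a/\mu$ are separated portfolios. Moreover,

$$
\|x^a-x^b\|_Q=\frac{\|\bar Z^a-\bar Z^b\|_Q}{\mu}\le\frac{0.1\,\delta\sqrt\varepsilon}{0.8\,\delta}<\sqrt\varepsilon .
$$

This contradicts $\beta_N(Q)>\varepsilon$, and (4) follows.

Now iterate (4) from $\lambda_0=1$ with $\delta_j=0.9^j$. We obtain $\lambda_j\uparrow\infty$ with $\varphi(\lambda_j)\le0.9^j$ and $\log(\lambda_{j+1}/\lambda_j)\le13+4\log N+j/3$. Hence

$$
I(\nu)\le\sum_{j\ge0}0.9^j\,(13+4\log N+j/3)=160+40\log N<300\log N. \qquad\square
$$

### 3.3 One rule for all covariance matrices

For a probability measure $\nu$ on $\Delta_n$, the matrix $\Pi(\nu)=\mathbb E_\nu ZZ^\top$ is a probability distribution on pairs of assets. Both of its marginals equal $\mathbb E_\nu Z$. Put

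$$
I_2(\nu)=H(\Pi(\nu))-2\,\mathbb E_\nu H(Z).
$$

Subadditivity of entropy gives $I_2(\nu)\le2I(\nu)$. For $t>0$ consider the problem

$$
\min_\nu\ \ \mathbb E_\nu\big[\tfrac12Z^\top QZ-\rho^\top Z\big]-t\,I_2(\nu). \tag{5}
$$

A minimizer exists by weak compactness and continuity. We denote its mean by $\hat x_t(\rho,Q)$.

Like resampling [14], this rule averages good portfolios. Here the mixture is chosen so that its components are easy to tell apart. Subtracting $2\,\mathbb E_\nu H(Z)$ removes the diversification that each component already has, which lets the loss depend on $N_\varepsilon(Q)$ instead of $n$. We use pairs of assets because the objective is linear in $ZZ^\top$.

**Proposition 3.2** *The portfolio $\hat x_t(\rho,Q)$ does not depend on the choice of minimizer, and the following holds.*

(i) *For all $\rho_1,\rho_2$ and all $Q_1,Q_2\succeq0$,*

$$
\|\hat x_t(\rho_2,Q_2)-\hat x_t(\rho_1,Q_1)\|_1\le\frac1t\Big(\tfrac12\|Q_2-Q_1\|_\infty+\|\rho_2-\rho_1\|_\infty\Big).
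$$

(ii) *The rule $\hat x_t(\cdot,Q)$ is $\varepsilon$-efficient whenever $600\,t\log(N_\varepsilon(Q)+1)\le\varepsilon$.*

*Proof* Let $A_j=\frac12(Q_j-\rho_j\mathbf e^\top-\mathbf e\rho_j^\top)$. The objective of (5) for the data $(\rho_j,Q_j)$ is

$$
G_j(\nu)=\operatorname{Tr}(A_j\Pi(\nu))+2t\,\mathbb E_\nu H(Z)-tH(\Pi(\nu)).
$$

Let $\nu_j$ be a minimizer and $\Pi_j=\Pi(\nu_j)$. The first two terms are linear in $\nu$, and the last is $t$-strongly convex in $\Pi$. Moving along the segment from $\nu_1$ to $\nu_2$ therefore gives

$$
G_1(\nu_2)-G_1(\nu_1)\ge\tfrac t2\|\Pi_2-\Pi_1\|_1^2,
$$

where the norm is taken entrywise. Adding the symmetric inequality, we get

$$
t\|\Pi_2-\Pi_1\|_1^2\le\|A_2-A_1\|_\infty\|\Pi_2-\Pi_1\|_1 .
$$

Taking marginals does not increase $\ell_1$ distances. This proves (i), and equal data give uniqueness.

For (ii), let $\nu$ solve (5), let $x^*$ solve $P(\rho,Q)$, and put $\eta=\mathbb E_\nu\ell_\rho(Z)$. By Jensen's inequality it suffices to show that $\eta\le\varepsilon$. Comparing $\nu$ with the point mass $\delta_{x^*}$ gives

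$$
\eta\le tI_2(\nu)\le2tI(\nu).
$$

Suppose that $\eta>\varepsilon$, and let $\nu'=s\nu+(1-s)\delta_{x^*}$ with $s=\varepsilon/\eta$. By concavity,

$$
I(\nu')\ge sI(\nu)\ge\frac{\varepsilon}{2t}\ge300\log(N_\varepsilon(Q)+1).
$$

On the other hand, optimality of $x^*$ gives $\ell_\rho(x)\ge\frac12\|x-x^*\|_Q^2$. Hence $\mathbb E_{\nu'}\|Z-x^*\|_Q^2\le2\varepsilon$. The same bound holds with $x^*$ replaced by the mean of $\nu'$. This contradicts Lemma 3.2 with $N=N_\varepsilon(Q)+1$. □

**Remark 3.1** The proof is unchanged if $\Delta_n$ is replaced by a nonempty closed convex subset and a continuous convex cost is added to the objective, provided that neither depends on $(\rho,Q)$. Proposition 3.2 thus covers position limits, and transaction costs charged in the objective.

When $\beta(Q)$ is large compared with $t$, no correction is needed. We therefore set

$$
z_t(\rho,Q)=(1-\theta)\,\hat x_t(\rho,Q)+\theta\,x^*(\rho,Q),\qquad
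\theta=\min\Big\{1,\Big(\frac{\beta(Q)}t-1\Big)_{\!+}\Big\}.
$$

**Theorem 3.2** *Let $t>0$. For all $\rho_1,\rho_2$ and all $Q_1,Q_2\succeq0$,*

$$
\|z_t(\rho_2,Q_2)-z_t(\rho_1,Q_1)\|_1\le\frac3t\big(\|Q_2-Q_1\|_\infty+\|\rho_2-\rho_1\|_\infty\big). \tag{6}
$$

*Moreover, $z_t(\cdot,Q)$ is $\varepsilon$-efficient for all $Q\succeq0$ and $\varepsilon>0$ such that $2400\,t\,\Lambda(Q,\varepsilon)\le1$.*

*Proof* Let $d$ be the sum of norms on the right of (6). Use subscripts $1,2$ for the two data sets, ordered so that $\theta_1\ge\theta_2$. Then

$$
z_1-z_2=(1-\theta_2)(\hat x_1-\hat x_2)+\theta_2(x_1^*-x_2^*)+(\theta_1-\theta_2)(x_1^*-\hat x_1).
$$

If $\theta_2>0$, then $\beta(Q_1)>t$. By Proposition 3.2 and Lemma 2.1, the first two terms together have norm at most $d/t$. The third has norm at most $2d/t$, because $\beta$ is $1$-Lipschitz. This proves (6).

Now assume $2400\,t\,\Lambda(Q,\varepsilon)\le1$. If $\varepsilon<\beta_2(Q)$, then (3) gives $\Lambda(Q,\varepsilon)\ge\log2/(8\beta(Q))$. Hence $\beta(Q)\ge2t$, and $z_t$ is the exact solution.

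If $\varepsilon\ge\beta_2(Q)$, then $N=N_\varepsilon(Q)\ge2$ and

$$
\Lambda(Q,\varepsilon)\ge\frac{\log N}{2\varepsilon}\ge\frac{\log(N+1)}{4\varepsilon}.
$$

Proposition 3.2(ii) applies to $\hat x_t$, and convexity of the loss gives the claim for $z_t$. □

Taking $t=1/(2400\,\Lambda(Q,\varepsilon))$ completes the proof of Theorem 3.1. The two theorems together also give the following statement.

**Corollary 3.1** *For every $L>0$ there is a single map $z(\rho,Q)$ with two properties. It satisfies* (6) *with $CL$ in place of $3/t$. For all $Q\succeq0$ and $\varepsilon>0$, if some rule of sensitivity at most $L$ is $\varepsilon$-efficient for $Q$, then so is $z(\cdot,Q)$.*

*Proof* Such a rule forces $\Lambda(Q,\varepsilon)\le L/c$, with $c$ as in Theorem 3.1. Take $z=z_t$ with $t=c/(2400L)$. □

The competing rule may be designed for one known matrix $Q$, and it need not be stable in $Q$. Stability with respect to the covariance matrix therefore costs only an absolute factor.

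### 3.4 General convex problems

The next theorem allows any continuous convex risk function and any fixed compact convex feasible set, including sets with short positions. Let $K$ be the least positive integer with $2^{2^K}\ge n$, so that $K=O(\log\log n)$.

**Theorem 3.3** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, let $R:X\to\mathbb R$ be continuous and convex, and let $\varepsilon>0$. Then*

$$
c\,\Gamma(R,\varepsilon)\le L^*(R,\varepsilon)\le CK^2\,\Gamma(R,\varepsilon).
$$

*The upper bound is achieved by minimizing $\tilde R(x)-\rho^\top x$ for a strongly convex $\tilde R$ with $|\tilde R-R|\le\varepsilon/3$. There are problems of arbitrarily large dimension for which $L^*\asymp K^2\,\Gamma$.*

The proof is in the Appendix. In particular, for these norms no method of stabilization improves on the best strongly convex regularization by more than a factor $O((\log\log n)^2)$.

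## 4 Limits of the calibration of the covariance matrix

A *calibrated rule* has the form $\rho\mapsto x^*(\rho+b,\tilde Q)$, where $b\in\mathbb R^n$, $\tilde Q\succeq0$ and $\beta(\tilde Q)>0$. The pair $(b,\tilde Q)$ is arbitrary, except that it does not depend on $\rho$. This includes the positive definite calibrations of [10] and shrinkage estimators such as [12].

**Theorem 4.1** *Let $Q\succeq0$ and $\varepsilon>0$. If a calibrated rule is $\varepsilon$-efficient for $Q$, then its sensitivity $L$ satisfies*

$$
L\ \ge\ \frac1{162}\max_{2\le N\le n}\frac{N-1}{\varepsilon+\beta_N(Q)}\ \ge\ \frac{e^{\varepsilon\Lambda(Q,\varepsilon)}-1}{162\,\varepsilon}.
$$

Thus, for every covariance matrix, $\varepsilon L$ is at least exponential in the optimal value $\varepsilon L^*$.

*Proof* The calibrated rule selects any given portfolio $p$ when $\rho=\tilde Qp-b$. Efficiency at this $\rho$ gives

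$$
h^\top\big((\tilde Q-Q)p-b\big)\le\varepsilon+\tfrac12\|h\|_Q^2\qquad\text{whenever }p,\ p+h\in\Delta_n .
$$

Given portfolios $x,x'$, put $h=(x'-x)/3$. Apply this inequality at $p=x+2h$ with step $h$, and at $p=x+h$ with step $-h$. Adding the two gives $h^\top(\tilde Q-Q)h\le2\varepsilon+\|h\|_Q^2$, that is,

$$
\|x'-x\|_{\tilde Q}^2\le18\varepsilon+2\|x'-x\|_Q^2 . \tag{7}
$$

Let $x^1,\dots,x^N$ attain $\beta_N(Q)$, and put $y=\sum_{a=2}^N\sigma_a(x^a-x^1)$ with independent random signs $\sigma_a$. By (7) and (2),

$$
\mathbb E\|y\|_{\tilde Q}^2\le18(N-1)(\varepsilon+\beta_N(Q)),\qquad
\mathbb E\|y\|_1\ge\mathbb E\sum_{a=2}^N\sigma_a\,y(S_a)\ge\frac{N-1}3 .
$$

Since $\mathbf e^\top y=0$, it follows that $\beta(\tilde Q)\le162(\varepsilon+\beta_N(Q))/(N-1)$. Lemma 2.1 gives $L=1/\beta(\tilde Q)$, which proves the first inequality.

For the second, let $N$ attain the maximum in (1), and put $s=\varepsilon/(\varepsilon+\beta_N(Q))\le1$. Then $e^{\varepsilon\Lambda}-1=N^s-1\le s(N-1)$. □

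## 5 Examples

Write $Q_{ij}=v_i^\top v_j$. If the points $v_i$ can be split into $N$ groups whose convex hulls all meet a ball of radius $r$, then $\beta_N(Q)\le4r^2$. Two published results provide such splittings.

- If the points lie in $\mathbb R^d$ and $(N-1)(d+1)<n$, one can take $r=0$ (Tverberg's theorem [19]).
- In any dimension and for $2\le N\le n$, one can take $r$ equal to $C\sqrt{N/n}$ times the diameter of the point set [2].

The second result gives

$$
\beta_N(Q)\le C\|Q\|_\infty N/n . \tag{8}
$$

### 5.1 Markets with idiosyncratic risk

Suppose that $\lambda_{\min}(Q)\ge\sigma^2$, $\|Q\|_\infty\le\kappa\sigma^2$ and $\varepsilon\le\sigma^2$. Among $N$ disjoint sets, one has at most $n/N$ elements. Hence (2) and the Cauchy–Schwarz inequality give $\beta_N(Q)\ge\sigma^2N/(9n)$. Together with (8), this yields

$$
L^*(Q,\varepsilon)\asymp\frac1\varepsilon\log\Big(1+\frac{n\varepsilon}{\sigma^2}\Big),
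$$

where the constants now depend on $\kappa$.

By Theorem 4.1 with $N=n$, every $\varepsilon$-efficient calibrated rule has sensitivity at least of order $n/\sigma^2$. The exact solution already has sensitivity at most $n/\sigma^2$. For fixed $\kappa$, calibration therefore gains at most a constant factor, whereas the optimal rule depends only logarithmically on $n$.

### 5.2 Short samples and large tolerances

An empirical covariance matrix computed from $T<n$ observations has rank at most $T-1$. Tverberg's theorem then gives $L^*(Q,\varepsilon)\ge c\log\lceil n/T\rceil/\varepsilon$ for every $\varepsilon>0$.

If $T\le\sqrt n$, it follows that $L^*\asymp\log n/\varepsilon$. By (8), the same holds for any $Q$ when $\varepsilon\ge\|Q\|_\infty/\sqrt n$. In both cases the optimal order is attained by adding the penalty $-(\varepsilon/\log n)H(x)$, which gives an ordinary convex program.

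### 5.3 The spectrum does not determine the sensitivity

Let $n=2m$ and $\varepsilon\le1/n$. Let $Q$ describe $m$ independent pairs, each made of two perfectly correlated assets of unit variance. Then $\beta_2(Q)=0$.

Given $N\ge12$ separated portfolios, let $P_a$ be the union of the pairs that meet $S_a$. Each pair lies in at most two of the sets $P_a$, so $\sum_a\big(x^1(P_a)+|P_a|/n\big)\le4$. For some $a$, the set $P_a$ therefore consists of at most $2n/N$ pairs and satisfies $x^1(P_a)\le1/3$. Since $x^a(P_a)\ge2/3$, the Cauchy–Schwarz inequality gives $\beta_N(Q)\ge N/(18n)$. Hence

$$
L^*(Q,\varepsilon)\asymp1/\varepsilon .
$$

For calibrated rules, apply (7) to the two assets of each pair, and add the $m$ differences with random signs. This gives $\beta(\tilde Q)\,n^2\le18\varepsilon m$. Every $\varepsilon$-efficient calibrated rule thus has sensitivity at least $n/(9\varepsilon)$.

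Now let $Q'$ describe $m+1$ perfectly correlated assets of variance $2/(m+1)$, together with $m-1$ further independent assets of variance $2$. Both $Q$ and $Q'$ have the eigenvalues $0$ and $2$, each with multiplicity $m$. But $\beta_{m+1}(Q')=0$, so $L^*(Q',\varepsilon)\asymp\log n/\varepsilon$.

## 6 Conclusion

For problem $P$, with data measured in the maximum norm and portfolios in $\ell_1$, formula (1) gives the best compromise between efficiency and stability for each covariance matrix, up to absolute constants. It is governed by the number of substantially different portfolios that track one another closely. The optimal rule pays the logarithm of this number, while a calibration independent of the mean pays at least the number itself.

Three questions remain open.

- We have no polynomial-time algorithm for (5), and our constants are large.
- Our theorems assume a fixed feasible set, so they do not cover the target-return problems of [10].
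- For general convex problems, we do not know whether the best strongly convex regularization is within an absolute factor of the best rule.

## Appendix

This Appendix proves Theorem 3.3. The lower bound is Proposition 3.1. For the upper bound we may assume that $X$ has more than one point, so that $0<\Gamma(R,\varepsilon)<\infty$. Put

$$
D=\sqrt{2\varepsilon\,\Gamma(R,\varepsilon)},\qquad N_k=2^{2^k}.
$$

We use the following result [3]: for $1<p\le2$, the function $\|\cdot\|_{L^p}^2/(2(p-1))$ is $1$-strongly convex with respect to the $L^p$ norm.

**Lemma A.1** *For each $\rho$ there is a $1$-strongly convex function $\Phi_\rho:\mathbb R^n\to[0,\infty)$ that is at most $B=450(K+1)^2D^2$ on $X_{\rho,\varepsilon}$.*

*Proof* Fix $x^0\in X_{\rho,\varepsilon}$ and let $Y=X_{\rho,\varepsilon}-x^0$. By Definition 3.1, if $y^1,\dots,y^N\in Y$ satisfy $\|y^a_{S_a}\|_1\ge\delta$ on disjoint sets $S_a$, then

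$$
\delta^2\log_2(2N)\le D^2 . \tag{9}
$$

In particular, $\|y\|_1\le D$ on $Y$.

We first find, for $0\le k<K$, a vector $w^k\ge0$ such that

$$
\|w^k\|_1\le N_k^3D,\qquad\|(|y|-w^k)_+\|_1\le2D\,2^{-k/2}\quad\text{for all }y\in Y. \tag{10}
$$

For as long as possible, choose successively $y^1,y^2,\dots\in Y$ with

$$
\Big\|\Big(|y^a|-N_k^2\sum_{b<a}|y^b|\Big)_{\!+}\Big\|_1>2D\,2^{-k/2}.
$$

Suppose that $N_k$ choices can be made. Let $T_a$ be the support of the positive part above, and let $S_a=T_a\setminus\bigcup_{a<b\le N_k}T_b$. These sets are disjoint. For $b>a$ we have $|y^a|\le|y^b|/N_k^2$ on $T_b$. Hence

$$
\|y^a_{S_a}\|_1>2D\,2^{-k/2}-D/N_k\ge D\,2^{-k/2},
$$

which contradicts (9). The process therefore stops earlier, and $w^k=N_k^2\sum_b|y^b|$ satisfies (10).

Set $w^K=D\mathbf e$. Enlarge each of $w^0,\dots,w^K$ so that it is strictly positive and $\|w^k\|_1=N_k^3D$.

Given $y\in Y$, clip it coordinatewise to $[-w^0,w^0]$, clip the remainder to $[-w^1,w^1]$, and continue in this way. After step $k$ the remainder is at most $(|y|-w^k)_+$ in absolute value. This gives

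$$
y=\sum_{k=0}^Kz^k,\qquad|z^k|\le w^k,\qquad\|z^k\|_1\le3D\,2^{-k/2}.
$$

Let $p_k=1+2^{-k}$ and $m^k=w^k/\|w^k\|_1$, and define

$$
\|z\|_{(k)}=\Big(\sum_im^k_i\,|z_i/m^k_i|^{p_k}\Big)^{1/p_k}\ \ge\ \|z\|_1 .
$$

Then $\|z^k\|_{(k)}^{p_k}\le(N_k^3D)^{p_k-1}\|z^k\|_1\le24D^{p_k}2^{-k/2}$. Since $k(1-1/p_k)\le k2^{-k}\le\frac12$, we obtain

$$
\|z^k\|_{(k)}\le30D\,2^{-k/2}. \tag{11}
$$

Finally, put

$$
\Phi_\rho(x)=\min\Big\{(K+1)\sum_{k=0}^K2^{k-1}\|z^k\|_{(k)}^2:\ \sum_{k=0}^Kz^k=x-x^0\Big\}.
$$

By (11), $\Phi_\rho\le B$ on $X_{\rho,\varepsilon}$. Each function $2^{k-1}\|\cdot\|_{(k)}^2$ is $1$-strongly convex by [3]. Also $(K+1)\sum_k\|h^k\|_1^2\ge\|\sum_kh^k\|_1^2$ for any vectors $h^k$. Taking convex combinations of optimal decompositions therefore shows that $\Phi_\rho$ is $1$-strongly convex. □

*Proof of the upper bound in Theorem 3.3* The function $R$ is the supremum of its affine minorants, so $\inf_\rho\ell_\rho(x)=0$ for each $x\in X$. By compactness there is a finite set $\mathcal P\subset\mathbb R^n$ such that $\min_{\rho\in\mathcal P}\ell_\rho(x)<\varepsilon/3$ on $X$. Let $t=\varepsilon/(3B)$ and

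$$
\tilde R(x)=R(x)+\max\big\{t\Phi_\rho(x)-\ell_\rho(x):\ \rho\in\mathcal P,\ \ell_\rho(x)\le\varepsilon\big\}.
$$

The maximum lies in $(-\varepsilon/3,\varepsilon/3]$. An index with $2\varepsilon/3\le\ell_\rho(x)\le\varepsilon$ contributes at most $-\varepsilon/3$, so it never attains the maximum. Near a given point $\bar x$, the maximum can thus be taken over the fixed set $\{\rho\in\mathcal P:\ell_\rho(\bar x)\le5\varepsilon/6\}$.

Each function $R-\ell_\rho$ is affine. Hence $\tilde R$ is locally a finite maximum of continuous $t$-strongly convex functions. Along any segment $x+sh$ in $X$, the function $\tilde R(x+sh)-\frac t2s^2\|h\|_1^2$ is then locally convex in $s$, and therefore convex. So $\tilde R$ is $t$-strongly convex on $X$.

The minimizer of $\tilde R(x)-\rho^\top x$ has loss at most $2\varepsilon/3$. Its sensitivity is at most $1/t=2700(K+1)^2\,\Gamma(R,\varepsilon)$. □

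*Proof of the last assertion of Theorem 3.3* Take $R=0$ and $X=\prod_{k=1}^J2^{-k/2}\Delta_{N_k}$, so that $K\asymp J$. Apply Lemma 3.1 with the coordinate vectors as the $u^a$. Then $w=\sum_k2^{-k/2}\mu_{N_k}\ge cJ$, and so $L^*\ge cJ^2/\varepsilon$.

Now take any configuration in Definition 3.1. Block $k$ contributes at most $2^{-k/2}\min\{N_k,2N\}$ to $\sum_a\|(x^a-x^0)_{S_a}\|_1$. Hence

$$
\delta\le\sum_k2^{-k/2}\min\{N_k/N,2\}\le\frac{C}{\sqrt{\log_2(2N)}},
$$

as one sees by treating the blocks with $N_k\le\sqrt N$ and $N_k>\sqrt N$ separately. Thus $\Gamma\le C/\varepsilon$, and $L^*\ge cK^2\,\Gamma$. □

## References

1. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: Conference on Learning Theory (2014)
2. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64**, 233–258 (2020)
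3. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
4. Best, M.J., Grauer, R.R.: On the sensitivity of mean-variance-efficient portfolios to changes in asset means: some analytical and computational results. Rev. Financ. Stud. **4**(2), 315–342 (1991)
5. Blahut, R.E.: Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory **18**(4), 460–473 (1972)
6. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025)
7. Chakraborty, A., Luo, Y., Barber, R.F.: Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701 (2026)
8. Daniel, J.W.: Stability of the solution of definite quadratic programs. Math. Program. **5**(1), 41–53 (1973)
9. Epasto, A., Mahdian, M., Mirrokni, V., Zampetakis, M.: Optimal approximation–smoothness tradeoffs for soft-max functions. In: Advances in Neural Information Processing Systems 33 (2020). arXiv:2010.11450
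10. Guigues, V.: Sensitivity analysis and calibration of the covariance matrix for stable portfolio selection. Comput. Optim. Appl. DOI 10.1007/s10589-009-9260-7
11. Kadec, M.I., Pełczyński, A.: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Stud. Math. **21**, 161–176 (1962)
12. Ledoit, O., Wolf, M.: Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. J. Empir. Finance **10**, 603–621 (2003)
13. Markowitz, H.: Portfolio selection. J. Finance **7**(1), 77–91 (1952)
14. Michaud, R.O.: Efficient Asset Management. Harvard Business School Press, Boston (1998)
15. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
16. Ovalle, D., Laird, C.D., Grossmann, I.E., Peña, J.: Fragility of minimum-variance portfolios. arXiv:2607.18624 (2026)
17. Rosenthal, H.P.: On subspaces of $L^p$. Ann. Math. **97**, 344–373 (1973)
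18. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. In: Advances in Neural Information Processing Systems 24 (2011)
19. Tverberg, H.: A generalization of Radon's theorem. J. Lond. Math. Soc. **41**, 123–128 (1966)
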